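\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Separating Advertising from an E-commerce Marketplace: A Short Proof of the Welfare Comparison in a Two-Seller Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Should a retail platform be made to hand its sponsored listings to a separate firm? Zhang, Kwark, Raghunathan and Wang study this question in a two-seller Hotelling model with moderate valuations. They use a symmetric equilibrium in which bids equal willingness to pay and prices are optimal given the bids. In that setting, separation does not raise seller profits and does not lower consumer surplus, and it lowers social welfare under further conditions. This note gives a short, self-contained proof of their result for the same model and equilibrium. Targeting affects trade through a single number, the share of consumers who see only their less preferred product. One differentiation of the pricing condition then signs every effect. The proof also weakens the hypotheses of the welfare statement: when the commission rate exceeds their threshold, it is enough that the two click-through rates have harmonic mean at least $4/5$.
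\end{abstract}

\section{Introduction}

A retail platform that sells sponsored positions earns both commissions and advertising fees. Proposals to separate the two businesses would leave the choice of targeting technology to a firm that earns only the fees. Such a firm may value consumer information differently, and its choice affects prices and the quality of matches.

\citet{ZKRW} formalize this concern with two sellers, two ad positions and a noisy signal of each consumer's taste. Their main result, Proposition 1, compares the two market structures for a moderate range of valuations. Separation weakly hurts sellers and weakly helps consumers. It lowers social welfare if the commission rate, the misfit cost and the click-through rates are all high enough.\footnote{The abstract of that paper gives the seller and consumer effects with the opposite signs. This note follows its Proposition 1.} The comparison is made at a symmetric profile in which bids equal willingness to pay and prices are optimal given the bids. The present note uses the same profile, and Section 3 describes the sense in which it is an equilibrium.

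The purpose of this note is to prove that result with very little algebra. Better targeting changes neither the share of consumers who click some ad nor the share who click both. It only reduces the share who click their less preferred product alone. Written in terms of this share, the pricing condition is one linear equation. The equation shows that the price exceeds half the valuation, and its derivative shows how fast the price rises with precision. The signs of all the effects follow from these two facts.

The argument yields a little more than the original. The two restrictions on preferences and click-through rates in the welfare statement can be replaced by one weaker condition on the click-through rates alone.

\section{Literature Review}

The model, the equilibrium prices and bids, and the comparison proved here are due to \citet{ZKRW}. So is the explanation that precision raises commissions and reduces advertising fees. Their proof is the only earlier one I know. It computes demand on four signal ranges under each of two listings, substitutes the closed-form price into every payoff, and signs the resulting rational functions. Consumer surplus requires a second derivative and a boundary evaluation, and several polynomial inequalities in up to five variables are asserted along the way. The proof below uses only first derivatives and never substitutes the price formula. It also repairs one step. To show that advertising fees fall with precision $\beta$, their appendix takes the square of $2(\alpha+\delta)-3\alpha\delta-2\beta(\alpha-\delta)$ to be increasing in $\beta$, whereas it is decreasing. The conclusion is nevertheless correct (Lemma \ref{lem:slopes}).

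The tools used here are standard. Sorting consumers by the set of sellers they consider goes back at least to \citet{Varian}, and to \citet{GS} for differentiated products; \citet{AV} give a general treatment for homogeneous goods. That consumer surplus falls with price at a rate equal to demand is the usual envelope property. In a related model, \citet{SS} also find that targeted bidding can reduce a platform's advertising revenue while raising its commission revenue. In contrast to these papers, this note offers no new model. Its contribution is the short derivation and the weaker welfare condition. No result from the cited papers is used in the proofs.

\section{Model Setup}

The setting is that of \citet{ZKRW}. Sellers $A$ and $B$ are located at $0$ and $1$, have no production costs, and pay the platform a fraction $r\in(0,1)$ of their sales revenue. A unit mass of consumers is uniform on $[0,1]$. A consumer values a product at $v$ minus $t>0$ times her distance from it.

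There are two ad positions. Each consumer clicks the top one with probability $\alpha$ and, independently, the bottom one with probability $\delta$, where $0<\delta<\alpha\le1$. Among the products she clicks, she buys the one with the highest net utility, provided that this utility is nonnegative. Valuations are moderate:
\begin{equation}\label{eq:range}
\frac12+\frac{\alpha}{(2-\alpha)\delta}<\frac vt<2 .
\end{equation}

Each consumer generates a signal $s$. With probability $\beta\in[0,1]$, the \textit{targeting precision}, the signal is her location. Otherwise it is an independent uniform draw. Sellers set prices and submit bids that may depend on $s$. The higher bidder takes the top position and pays the other's bid per click, and the bottom position is free. Ties go to the seller nearer to $s$.

Precision is costless and is chosen before the sellers move. In the \textit{Integrated Setup} ($\Gamma$), the platform chooses it to maximize commissions plus advertising fees. In the \textit{Independent Setup} ($\Delta$), an advertising firm chooses it to maximize the fees alone. Social welfare is the sum of consumer surplus and all firms' profits.

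Given $\beta$, the sellers' strategies are called an \textit{equilibrium} if they satisfy the two conditions from which \citet{ZKRW} derive their prices and bids:
\begin{itemize}
\item[(E1)] At each signal, a seller bids its willingness to pay. This is its expected gain in sales revenue, net of commission, from being listed on top rather than at the bottom.\footnote{This is their convention. Dividing the bids by $\alpha$, so as to express willingness to pay per click, would multiply the fees by a constant. Only the value of the threshold $r_l$ below would change.}
\item[(E2)] Each price maximizes the seller's profit, given the rival's price and both bid schedules.
\end{itemize}
These conditions do not test a seller who changes its price and bids together, and the profile is not in general immune to such deviations.\footnote{At $\beta=0$ the bids in Lemma \ref{lem:eq} tie at every signal. With $t=1$, a small price cut costs a seller only a second-order amount under the given listing. It raises the seller's willingness to pay, which is proportional to $p(v-p)$, to first order, because $p>v/2$. The seller then gains by outbidding its rival.} The original proposition and the one below both compare outcomes at the profile in Lemma \ref{lem:eq}.

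Measuring money in units of $t$ rescales every payoff by the same factor. I therefore set $t=1$, except in the statement and discussion of Proposition \ref{prop:main}. Condition \eqref{eq:range} is maintained throughout.

\section{Equilibria in the Two Setups}

The analysis runs backward, from purchases (Section 4.1) to prices and bids (Section 4.2) and then to precision (Section 4.3). Proofs of the numbered statements are in the appendix.

\subsection{Purchases and Demand}

Write
\[
k=\alpha\delta,\qquad m=\alpha+\delta-\alpha\delta,\qquad d=\alpha-\delta .
\]
Under any listing, a consumer clicks both ads with probability $k$ and at least one with probability $m$.

Call a listing rule \textit{matched} if it always puts the product nearer to the signal on top. Under this rule a consumer's nearer product is on top with probability $(1+\beta)/2$, wherever she is located. She therefore clicks only her farther product with probability
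\begin{equation}\label{eq:f}
f=\frac{1+\beta}{2}(1-\alpha)\delta+\frac{1-\beta}{2}\alpha(1-\delta)=\frac{m-k-\beta d}{2}.
\end{equation}
She clicks only her nearer product with probability $m-k-f=f+\beta d$.

Suppose both sellers charge $p$. Let
\[
x=v-p,\qquad y=1-x,
\]
so that $x$ is the greatest distance at which a consumer will buy. Suppose that $1/2<x<1$, as Lemma \ref{lem:eq} will confirm. Distance to the nearer product is uniform on $[0,1/2]$, and distance to the farther one is uniform on $[1/2,1]$. This gives Table \ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Products clicked & Mass & Purchase probability & Mean surplus\\
\hline
Nearer product, or both & $m-f$ & $1$ & $x-1/4$\\
Farther product only & $f$ & $1-2y$ & $(x-1/2)^2$\\
\hline
\end{tabular}
\caption{Purchases under the matched listing at a common price.}
\label{tab}
\end{table}

Since $(x-\frac14)-(x-\frac12)^2=\frac12-y^2$, total sales and consumer surplus are
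\begin{equation}\label{eq:QCS}
Q=m-2fy,\qquad CS=m\left(x-\tfrac14\right)-f\left(\tfrac12-y^2\right).
\end{equation}
Total sales revenue is $R=pQ$. Commissions and fees are transfers, so social welfare is $SW=CS+R$.

\subsection{Prices and Bids}

\begin{lemma}\label{lem:eq}
Fix $\beta$, and let $p$ solve the linear equation
\begin{equation}\label{eq:foc}
(2f+k)\,p=m-2fy,\qquad\text{where } y=1-v+p .
\end{equation}
(i) We have $\frac12<x<\frac v2<p$. In particular, $y>0$ and $p+y>1$.\\
(ii) In either setup, the common price $p$ and the bids
\begin{equation}\label{eq:bids}
b_i(s)=(1-r)\,d\,p\,\Big[(1-\beta)x+\beta\,\mathbf 1\{s\text{ is within distance $x$ of seller }i\}\Big]
\end{equation}
satisfy (E1) and (E2), and they produce the matched listing.\\
(iii) Total advertising fees are $(1-r)F$, where $F=\alpha d\,p\,(x-\beta y)$.
\end{lemma}

Solving \eqref{eq:foc} gives
\[
p=\frac{\alpha\delta+v(\alpha+\delta-2\alpha\delta)-\beta(\alpha-\delta)(v-1)}{2(\alpha+\delta)-3\alpha\delta-2\beta(\alpha-\delta)} .
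\]
This is the price in Lemma 1 of \citet{ZKRW}, and the two values of \eqref{eq:bids} are their low and high bids. The formula is shown only to identify the equilibrium and is not used again.

From now on, a prime denotes the derivative with respect to $\beta d$, a positive multiple of precision. Thus $f'=-1/2$ and $y'=-x'=p'$.

\begin{lemma}\label{lem:slopes}
For every $\beta\in[0,1]$, the price in Lemma \ref{lem:eq} satisfies
\begin{equation}\label{eq:key}
(4f+k)\,p'=p+y,\qquad 2Qp'>p\,(p+y).
\end{equation}
Moreover, $R'>0$ and $F'<0$.
\end{lemma}

Consumers who see only their farther product are the only ones who click and then walk away. As precision thins this group, demand becomes less elastic and the price rises. The price is already above $v/2$, which maximizes the revenue $px$ from a captive consumer of unknown location. A further rise therefore makes the top position worth less to the losing bidder. A better signal also reveals more often that the loser cannot make the sale. Both effects reduce fees.

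\subsection{Choice of Precision}

The integrated platform maximizes $rR+(1-r)F$, and the advertising firm maximizes $(1-r)F$. As in \citet{ZKRW}, let $r_l$ be the commission rate at which the integrated platform's profit has zero slope at $\beta=0$:
\[
r_l=\left.\frac{-F'}{R'-F'}\right|_{\beta=0}.
\]
By Lemma \ref{lem:slopes}, $0<r_l<1$.

\begin{lemma}\label{lem:beta}
The advertising firm chooses $\beta_\Delta=0$. The integrated platform has an optimal precision $\beta_\Gamma\ge0$, and every optimal precision is positive if $r>r_l$.
\end{lemma}

Separation thus never raises precision. The comparison requires no further information about $\beta_\Gamma$, so the curvature of the platform's profit need not be studied.

\section{Effects of Separation}

\begin{proposition}\label{prop:main}
Assume \eqref{eq:range}, and let the sellers play the equilibrium of Lemma \ref{lem:eq} at every precision. For any optimal choices of precision, moving from the Integrated Setup to the Independent Setup\\
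(i) does not raise either seller's profit;\\
(ii) does not lower consumer surplus; and\\
(iii) strictly lowers social welfare if $r>r_l$ and
\begin{equation}\label{eq:ctr}
\frac1\alpha+\frac1\delta\le\frac52 .
\end{equation}
In particular, social welfare strictly falls if $r>r_l$, $t>(3-\sqrt6)v$ and $\delta>\frac{4t}{3v-t}$.
\end{proposition}

Parts (i) and (ii), together with the last sentence, are Proposition 1 of \citet{ZKRW}. Their restriction $t>(3-\sqrt6)v$ turns out to be unnecessary, and \eqref{eq:ctr} is strictly weaker than their bound on $\delta$. For example, $\alpha=0.9$, $\delta=0.8$ and $v=1.7t$ satisfy \eqref{eq:range} and \eqref{eq:ctr} but violate that bound.

Sellers gain from precision twice, through higher revenue and lower fees. Consumers gain better matches, but inequality \eqref{eq:key} shows that the price rise costs them more. For society, the price rise matters only because it deters purchases by the group of mass $f$. Condition \eqref{eq:ctr} keeps that group at most a quarter the size of the group that compares both products, and the matching gain then prevails.

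\section{Conclusion}

In this two-seller model, with moderate valuations and the equilibrium conditions (E1) and (E2), the effects of separation can be read from one pricing equation. An independent advertising firm chooses no targeting. This weakly hurts sellers and weakly helps consumers. It lowers welfare when the commission rate exceeds $r_l$ and the click-through rates have harmonic mean at least $4/5$. Whether the same comparison holds in equilibria that withstand joint changes of prices and bids is a separate question, which this note does not address.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:eq}}

\noindent (i) The price $p$ is the zero of the strictly increasing affine function
\[
\phi(\rho)=(2f+k)\rho+2f(1-v+\rho)-m .
\]
By \eqref{eq:f}, $2f+k\le m$ and $f\ge(1-\alpha)\delta$. The latter gives $2f+k\ge(2-\alpha)\delta$ and $m-f\le\alpha$. The two halves of \eqref{eq:range} now yield
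\begin{align*}
\phi\left(\tfrac v2\right)&=2f+\tfrac v2k-m<0,\\
\phi\left(v-\tfrac12\right)&=(2f+k)\left(v-\tfrac12\right)-(m-f)\ge(2-\alpha)\delta\left(v-\tfrac12\right)-\alpha>0 .
\end{align*}
Hence $\frac v2<p<v-\frac12$, which is the stated chain. Also $y>0$ because $x<\frac v2<1$, and $p+y>x+y=1$.

\medskip\noindent (ii) \textit{Bids.} Moving a seller to the top does not change the chance that both ads are clicked. It raises the chance that this seller alone is clicked by $\alpha(1-\delta)-(1-\alpha)\delta=d$. A consumer who clicks only this seller buys if she is within distance $x$ of it. Given $s$, she is located at $s$ with probability $\beta$ and is uniform otherwise, so the bracket in \eqref{eq:bids} is her purchase probability. This proves (E1). The seller nearer to $s$ bids at least as much as its rival and wins ties, so the listing is matched.

\textit{Prices.} With bids fixed, the listing and the fees do not depend on prices. Let $B$ charge $p$ and let $A$ charge $\rho$. A price above $v$ sells nothing. For $\rho\in[0,v]$, the demand of $A$ is
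\[
D(\rho)=\int_0^{v-\rho}h(z)\,dz+k\min\left\{1,\;v-\rho,\;\frac{1+p-\rho}{2}\right\}.
\]
Here $h$, the density of consumers who click only $A$, equals $f+\beta d$ on $[0,\frac12]$, $f$ on $(\frac12,1]$, and $0$ beyond. The minimum is nonnegative because $1+p-v=y>0$. Since $h$ is nonnegative and nonincreasing, $D$ is nonincreasing and concave. Hence $\rho D(\rho)$ is concave. At $\rho=p$, demand is $Q/2$ and its slope is $-(f+k/2)$, so the first-order condition is exactly \eqref{eq:foc}. By symmetry, (E2) holds for both sellers.

\medskip\noindent (iii) The signal is uniform, so its distance from the losing seller is uniform on $[\frac12,1]$. This distance is at most $x$ with probability $2x-1=x-y$. By \eqref{eq:bids}, the mean losing bid is $(1-r)dp(x-\beta y)$. It is paid with probability $\alpha$. $\blacksquare$

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:slopes}}

\noindent Differentiating \eqref{eq:foc} gives $(2f+k)p'-p=y-2fp'$, which is the equality in \eqref{eq:key}. So $p'>0$. By \eqref{eq:foc}, $Q=(2f+k)p$, and therefore
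\[
2Qp'=p\,(4f+2k)\,p'>p\,(4f+k)\,p'=p\,(p+y).
\]
Since $R=(2f+k)p^2$, we get $R'=2Qp'-p^2>py>0$. Finally, $F/\alpha=d\,px-(\beta d)\,py$, so
\[
F'/\alpha=-d\,(p-x)\,p'-py-\beta d\,(p+y)\,p'<0,
\]
because $p>x$ and $y>0$. $\blacksquare$

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:beta}}

\noindent Since $F'<0$, we have $\beta_\Delta=0$. The function $rR+(1-r)F$ is continuous in $\beta$, so it has a maximizer on $[0,1]$. Its slope at $\beta=0$ is $(r-r_l)(R'-F')$. This is positive when $r>r_l$, and then $0$ is not a maximizer. $\blacksquare$

\bigskip\noindent\textbf{Proof of Proposition \ref{prop:main}}

\noindent Seller profits, $CS$ and $SW$ are the same functions of $\beta$ in both setups. By Lemma \ref{lem:beta}, it suffices to show that seller profits increase with $\beta$, that $CS$ decreases, and that $SW$ strictly increases under \eqref{eq:ctr}.

\medskip\noindent (i) Each seller earns $(1-r)(R-F)/2$, which is increasing by Lemma \ref{lem:slopes}.

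\medskip\noindent (ii) Differentiating \eqref{eq:QCS} gives
\[
CS'=\tfrac14-\tfrac12y^2-Qp' .
\]
By \eqref{eq:key} and Lemma \ref{lem:eq}(i), $Qp'>\frac12p(p+y)>\frac14$. Hence $CS'<0$.

\medskip\noindent (iii) Adding $R'=Qp'+pQ'$ to $CS'$ gives
\[
SW'=\tfrac14-\tfrac12y^2+pQ',\qquad\text{where } Q'=y-2fp' .
\]
By \eqref{eq:f} and \eqref{eq:ctr},
\[
4f\le2(m-k)=2k\left(\tfrac1\alpha+\tfrac1\delta-2\right)\le k .
\]
So $8fp'\le(4f+k)p'=p+y$, that is, $4Q'\ge3y-p$. Therefore
\[
4\,SW'\ge1-2y^2+3py-p^2=1-(p-y)(p-2y)>1-(v-1)^2>0,
\]
where the last two steps use $y>0$ and $p-y=v-1\in(0,1)$.

For the final sentence of the proposition, $0<3v-t<5t$ by \eqref{eq:range}. Thus $\delta>\frac{4t}{3v-t}$ implies $\alpha>\delta>\frac45$, and \eqref{eq:ctr} holds. $\blacksquare$

\end{document}
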